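# Worst-case gaps of inertial, corrected, primal-dual proximal splitting without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without strong convexity, Valkonen's inertial, corrected, primal-dual proximal splitting brings the Lagrangian gap below $C_0/(1+(1-\epsilon)(N-1))$ in $N$ iterations. Here $\epsilon$ is a damping parameter and $C_0$ measures the initial error. We determine how far this estimate can be improved over problems of arbitrary dimension, with a fixed margin in the step length condition. Uniformly in $\epsilon\in[0,1]$, the worst-case gap has the order $C_0/(\sqrt N+(1-\epsilon)N)$. Valkonen's estimate is asymptotically exact, constant included, if and only if $(1-\epsilon)\sqrt N\to\infty$. In particular, it is asymptotically exact for every fixed $\epsilon<1$, although the factor $1/(1-\epsilon)$ disappears for uncoupled problems. If $(1-\epsilon)\sqrt N\to0$, the worst-case gap is asymptotic to $C_0\sqrt{2/(eN)}$. This case includes the last iterate of the Chambolle–Pock method. The upper estimates rest on a monotonicity property that the corrected method retains after exponential averaging.

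## 1 Introduction

Let $X$ and $Y$ be real Hilbert spaces, let $K\in\mathcal L(X;Y)$, and let $G:X\to\overline{\mathbb R}$ and $F^*:Y\to\overline{\mathbb R}$ be convex, proper, and lower semicontinuous. We consider the problem
$$
\min_{x\in X}\max_{y\in Y}\ G(x)+\langle Kx,y\rangle-F^*(y).\tag{1.1}
$$
Given a saddle point $\hat u=(\hat x,\hat y)$, we measure the error of $u=(x,y)$ by the Lagrangian gap
$$
\mathcal G(u;\hat u):=\bigl(G(x)+\langle Kx,\hat y\rangle-F^*(\hat y)\bigr)-\bigl(G(\hat x)+\langle K\hat x,y\rangle-F^*(y)\bigr).
$$

The primal-dual proximal splitting (PDPS) of Chambolle and Pock [5] reduces this gap at the rate $O(1/N)$ along averages of its iterates. To obtain this rate for the iterates themselves, Valkonen [16] added inertia together with a corrector for the anti-symmetric coupling. Without strong convexity, his method, the IC-PDPS, starts from $(\zeta^0,\eta^0)=(x^0,y^0)$ and computes
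$$
\left\{
\begin{aligned}
x^{i+1}&:=\operatorname{prox}_{\lambda_i\tau G}\bigl((1-\lambda_i)x^i+\lambda_i[\zeta^i-\tau K^*\eta^i]\bigr),\\
\zeta^{i+1}&:=x^{i+1}+w_i(x^{i+1}-x^i),\\
y^{i+1}&:=\operatorname{prox}_{\lambda_{i+1}\sigma F^*}\bigl((1-\lambda_{i+1})y^i+\lambda_{i+1}[\eta^i+\sigma K(2\zeta^{i+1}-\zeta^i)]\bigr),\\
\eta^{i+1}&:=y^{i+1}+w_{i+1}(y^{i+1}-y^i).
\end{aligned}\right.\tag{1.2}
$$
Here $\tau,\sigma>0$ satisfy $\tau\sigma\|K\|^2<1$, and $\lambda_i=1/(1+w_i)$. The rule of [16, Theorem 4.5] is
$$
w_i=(1-\epsilon)i\tag{1.3}
$$
with $\epsilon\in[0,1)$. The endpoint $\epsilon=1$ gives the PDPS. More generally, we call an inertial rule *admissible* if
$$
0=w_0\le w_1\le1\quad\text{and}\quad w_i\le w_{i+1}\le(1+1/i)w_i\quad(i\ge1).\tag{1.4}
$$
Besides (1.3), this covers $w_i=i^p$ for $0<p\le1$, and the eventually constant rules $w_i=\min\{i,w\}$.

For $p^0\in\partial F^*(y^0)$, the estimate of [16, Lemma 4.4] reads
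$$
\mathcal G(u^N;\hat u)\le\lambda_{N-1}C_0,\qquad C_0:=\tfrac12\|u^0-\hat u\|_M^2+\langle p^0-K\hat x,y^0-\hat y\rangle,\qquad M:=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix}.\tag{1.5}
$$
The experiments in [16] favour values such as $\epsilon=0.7$ and $\epsilon=0.9$. However, (1.5) deteriorates like $1/(1-\epsilon)$, and gives no rate at $\epsilon=1$. One may suspect the proof, since the deterioration does not occur when $K=0$ (Proposition 5.5). *Our aim is to find the true worst case of (1.2) as a function of the inertial rule.*

We fix $\theta\in(0,1)$ throughout. For a given rule, we set
$$
\mathcal R_N:=\sup\ \mathcal G(u^N;\hat u)/C_0 .
$$
The supremum is over all spaces, problems, saddle points, step lengths, and initial data with $\tau\sigma\|K\|^2\le\theta^2$ and $C_0>0$. We will show that $\mathcal R_N$ has the order $\min\{\lambda_N,N^{-1/2}\}$, uniformly over admissible rules. Moreover, for admissible rules that may depend on $N$,
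$$
\mathcal R_N\sim\lambda_N\iff\lambda_N\sqrt N\to0,\qquad\qquad\mathcal R_N\sim\sqrt{\frac2{eN}}\iff\lambda_N\sqrt N\to\infty.\tag{1.6}
$$
Between these two regimes we obtain the order and an explicit asymptotic upper estimate, but not the exact constant.

Complexity lower bounds of order $1/N$ for bilinearly coupled problems [14] apply to whole classes of methods, so they do not distinguish between inertial rules. Luo [13] derives continuous-time models of the IC-PDPS and upper estimates for them. For inertial minimisation, additional damping yields convergent iterates [4] and little-$o$ rates [1], though no common rate for the remainder [17]. He and Fang [11] prove little-$o$ rates for related primal-dual dynamics. These results concern a fixed problem and do not determine $\mathcal R_N$.

Without inertia, the order $N^{-1/2}$ is familiar for last iterates [2, 6, 7, 8]. Exact constants are known for the residual of the proximal point method [9], and for the objective in Douglas–Rachford splitting with a smooth term [12]. We borrow slow rotations from the examples of [7, 8, 9]. A rotation alone is not enough, because the Lagrangian gap of an unconstrained bilinear problem vanishes identically. To our knowledge, the second constant in (1.6) is new even for the PDPS.

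To see the difficulty in the upper estimate, recall that the PDPS is a proximal point method in the metric of $M$ [10]. By monotonicity, its step norms $\|u^i-u^{i-1}\|_M$ do not increase. Their squares are summable, so the last one is $O(N^{-1/2})$. The IC-PDPS evaluates the subdifferentials at $(x^i,y^i)$ but the coupling at $(\zeta^i,\eta^i)$, and this argument breaks down. We replace it by showing that the exponentially weighted covariance of the subgradients and the points $(\zeta^i,\eta^i)$ is non-negative, up to a decaying initial term. For points on the graph of a monotone operator, such a property is part of the transportation formula of [3]. The use of convexity and a filter to obtain positivity goes back to the multipliers of Zames and Falb [18].

In Section 2 we normalise the problem and recall the unrolling argument of [16]. We prove the upper estimates in Section 3, and construct slow problems in Section 4. The main theorems are collected in Section 5.

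**Notation.** We write $u^i=(x^i,y^i)$ and $z^i=(\zeta^i,\eta^i)$. We set $\langle u,v\rangle_M:=\langle Mu,v\rangle$, $\|u\|_M^2:=\langle u,u\rangle_M$, and $t_+:=\max\{t,0\}$. The relation $a_N\sim b_N$ means $a_N/b_N\to1$. The conjugate of $F^*$ is $F$.

## 2 Normal form, unrolling

Translate $\hat u$ to the origin, and absorb the resulting affine terms into $G$ and $F^*$. Then rescale the two variables by $\sqrt\tau$ and $\sqrt\sigma$. This preserves the method, the gap, and $C_0$. We may therefore assume the *normal form*
$$
\hat u=0,\qquad\tau=\sigma=1,\qquad\|K\|\le\theta,\qquad G,F^*\ge0,\qquad G(0)=F^*(0)=0.
$$
Conversely, the origin is a saddle point of every such problem. In normal form,
$$
\mathcal G(u):=\mathcal G(u;0)=G(x)+F^*(y),\qquad G^*,F\ge0,\qquad(1-\theta)I\le M\le2I.
$$
Replacing $u^0$, $G$, $F^*$ by $tu^0$, $t^2G(\cdot/t)$, $t^2F^*(\cdot/t)$ multiplies both the gap and $C_0$ by $t^2$. For upper estimates we may thus take $C_0=1$.

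The method (1.2) is now equivalent to the following relations for $i\ge1$:
$$
M(z^i-z^{i-1})+\Gamma z^i+g^i=0,\qquad g^i=(q^i,p^i)\in\partial G(x^i)\times\partial F^*(y^i),\qquad\Gamma:=\begin{pmatrix}0&K^*\\-K&0\end{pmatrix},\tag{2.1}
$$
$$
x^i=(1-\lambda_{i-1})x^{i-1}+\lambda_{i-1}\zeta^i,\qquad y^i=(1-\lambda_i)y^{i-1}+\lambda_i\eta^i.\tag{2.2}
$$
All rules below are admissible. From (1.4), $w_i\le i$ and $w_{i+1}\le w_i+1$. Also $1\le\lambda_{N-1}/\lambda_N\le N/(N-1)$ for $N\ge2$.

**Lemma 2.1.** *Let $i\ge1$. Then $x^i$ is a convex combination of $\zeta^1,\dots,\zeta^i$ with weights at most $\lambda_{i-1}$, and $y^i$ is a convex combination of $\eta^0,\dots,\eta^i$. In both combinations, the weighted mean of the ages $i-j$ of the terms is at most $w_i$.*

*Proof.* Use induction in (2.2), starting from $x^1=\zeta^1$ and $y^0=\eta^0$. The bound on the weights follows from $(1-\lambda_i)\lambda_{i-1}\le\lambda_i$. An update with parameter $1/(1+w)$ changes a mean age $\ell\le w$ into $w(\ell+1)/(1+w)\le w$. $\square$

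Set $\pi_i:=\langle g^i,z^i\rangle$. Testing (2.1) by $z^i$ gives
$$
\tfrac12\|z^i\|_M^2+\tfrac12\|z^i-z^{i-1}\|_M^2+\pi_i=\tfrac12\|z^{i-1}\|_M^2.\tag{2.3}
$$
The Fenchel–Young inequality, which is an equality at the current iterate, gives
$$
\begin{aligned}
\langle q^i,\zeta^i\rangle&\ge G^*(q^i)+(1+w_{i-1})G(x^i)-w_{i-1}G(x^{i-1}),\\
\langle p^i,\eta^i\rangle&\ge F(p^i)+(1+w_i)F^*(y^i)-w_iF^*(y^{i-1}),
\end{aligned}\tag{2.4}
$$
where $w_0G(x^0)$ is read as zero. These are the ingredients of Valkonen's estimate.

**Lemma 2.2.** *For every $n\ge1$,*
$$
\tfrac12\|z^n\|_M^2+\tfrac12\sum_{i=1}^n\|z^i-z^{i-1}\|_M^2+(1+w_{n-1})G(x^n)+(1+w_n)F^*(y^n)\le C_0.
$$
*In particular, (1.5) holds. If $C_0\le1$, then $z^i$, $u^i$, and $g^i$ are bounded by a constant depending only on $\theta$.*

*Proof.* Sum (2.3) and insert (2.4). The intermediate function values have non-negative coefficients, since $w_{i+1}\le w_i+1$. The initial one satisfies $w_1F^*(y^0)\le\langle p^0,y^0\rangle$. The bounds on $u^i$ and $g^i$ follow from Lemma 2.1 and (2.1). $\square$

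## 3 Averaged monotonicity and upper estimates

### 3.1 A non-increasing speed

We average the iteration once more, with a constant parameter. Unlike the averaging in (2.2), this commutes with (2.1). The quantity $V_i$ in the next lemma takes the place of the squared step norm of the PDPS.

**Lemma 3.1.** *Let $C_0=1$ and $1\le m<N$. Suppose $W>0$ satisfies*
$$
W(1+w_{j-1}-w_j)\ge w_j\qquad(m<j\le N).\tag{3.1}
$$
*Set $\beta:=1/(1+W)$, $v^m:=z^m$, $d^m:=0$, and*
$$
v^i:=(1-\beta)v^{i-1}+\beta z^i,\qquad d^i:=v^i-v^{i-1}\qquad(m<i\le N).
$$
*Then there are $e_m,\dots,e_N\ge0$, and a constant $C_1$ depending only on $\theta$, such that*
$$
V_i:=e_i+\tfrac12\|d^i\|_M^2\quad\text{and}\quad E_i:=\tfrac12\|v^i\|_M^2+W^2V_i
$$
*satisfy for $m<i\le N$*
$$
V_i+\beta e_{i-1}+\tfrac12\|d^i-d^{i-1}\|_M^2=V_{i-1},\tag{3.2}
$$
$$
E_i+\tfrac12\|z^i-z^{i-1}\|_M^2\le E_{i-1},\qquad E_i\le1+C_1W(1-\beta)^{i-m},\tag{3.3}
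$$
$$
\beta(1+w_{i-1})\,\mathcal G(u^i)\le We_i-\langle d^i,v^i\rangle_M,\tag{3.4}
$$
$$
\sum_{j=m+1}^i\|d^j\|_M^2\le2,\qquad(i-m-1)V_i\le C_1+1.\tag{3.5}
$$

*Proof.* With $C_1\ge1$ to be chosen, start from $\bar g^m:=-\Gamma z^m$ and $\Pi_m:=C_1$, and define
$$
\bar g^i:=(1-\beta)\bar g^{i-1}+\beta g^i,\qquad\Pi_i:=(1-\beta)\Pi_{i-1}+\beta\pi_i.
$$
For $m\le i\le N$, let $e_i:=(\Pi_i-\langle\bar g^i,v^i\rangle)/W$. We have
$$
z^i=v^i+Wd^i,\qquad d^i=(1-\beta)d^{i-1}+\beta(z^i-z^{i-1}).\tag{3.6}
$$
By induction, (2.1) gives $Md^i+\Gamma v^i+\bar g^i=0$. Consequently,
$$
\Pi_i=We_i-\langle d^i,v^i\rangle_M.\tag{3.7}
$$

*Step 1: positivity.* Clearly $e_m=C_1/W>0$. Fix $i>m$, and write $r:=(1-\beta)^{i-m}$ and $c_j:=\beta(1-\beta)^{i-j}$ for $m<j\le i$. Then $\sum_jc_j=1-r$, $Wc_{m+1}=r$, and $\Pi_i=C_1r+\sum_jc_j\pi_j$. For any sequence $\{a_j\}$,
$$
\sum_{j=m+1}^ic_j\bigl[(1+w_{j-1})a_j-w_{j-1}a_{j-1}\bigr]=\sum_{j=m}^ib_ja_j,
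$$
where
$$
b_m=-c_{m+1}w_m,\qquad b_i=\beta(1+w_{i-1}),\qquad b_j=\beta c_{j+1}\bigl[W(1+w_{j-1}-w_j)-w_j\bigr]\quad(m<j<i).
$$
By (3.1), $b_j\ge0$ for $j>m$. Also $W\ge w_{m+1}\ge w_m$, so $b_m\ge-r$. Since $\sum_jb_j=1-r$, the point
$$
\tilde x:=rx^m+\sum_jc_j\zeta^j=rx^m+\sum_jb_jx^j
$$
is a convex combination of $x^m,\dots,x^i$. Apply (2.4), Jensen's inequality, and the Fenchel–Young inequality, using $G(\tilde x)\ge0$ in the last step:
$$
\begin{aligned}
\sum_jc_j\langle q^j,\zeta^j\rangle&\ge\sum_jc_jG^*(q^j)+\sum_jb_jG(x^j)\\
&\ge\sum_jc_jG^*(q^j)+G(\tilde x)-rG(x^m)\ \ge\ \Bigl\langle\sum_jc_jq^j,\tilde x\Bigr\rangle-rG(x^m).
\end{aligned}\tag{3.8}
$$
The same argument applies to the dual variable, with the indices of $w$ raised by one. Adding the two estimates,
$$
\sum_jc_j\pi_j\ge\bigl\langle\bar g^i+r\Gamma z^m,\ v^i+r(u^m-z^m)\bigr\rangle-r\mathcal G(u^m).
$$
By Lemma 2.2, all the vectors here are bounded in terms of $\theta$, and $\mathcal G(u^m)\le1$. For a suitable $C_1$, the right-hand side is therefore at least $\langle\bar g^i,v^i\rangle-C_1r$. Hence $e_i\ge0$.

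*Step 2: the gap and the energy.* Let $P:=w_mG(x^m)+w_{m+1}F^*(y^m)$. Then $P\le W$, and Lemma 2.2 gives $\frac12\|z^m\|_M^2+P\le1$. The first inequality in (3.8) and its dual counterpart yield
$$
\Pi_i\ge\beta(1+w_{i-1})\mathcal G(u^i)+\bigl[C_1(1-\beta)^{i-m}-\beta(1-\beta)^{i-m-1}P\bigr].\tag{3.9}
$$
The bracket is non-negative. With (3.7), this proves (3.4) and $\Pi_i\ge0$.

By (3.6) and (3.7), $E_i=\frac12\|z^i\|_M^2+W\Pi_i$. Since $\pi_i=\Pi_i+W(\Pi_i-\Pi_{i-1})$, the identity (2.3) becomes
$$
E_i+\tfrac12\|z^i-z^{i-1}\|_M^2+\Pi_i=E_{i-1}.
$$
This gives the first part of (3.3). Summing the identity and using (3.9), we get
$$
E_i\le\tfrac12\|z^m\|_M^2+C_1W-C_1W\bigl(1-(1-\beta)^{i-m}\bigr)+P,
$$
which gives the second part.

*Step 3: the speed.* Expanding the definitions,
$$
We_i=(1-\beta)We_{i-1}+\beta(1-\beta)\langle g^i-\bar g^{i-1},z^i-v^{i-1}\rangle.
$$
Here $\beta(z^i-v^{i-1})=d^i$, and $\beta(g^i-\bar g^{i-1})=-M(d^i-d^{i-1})-\Gamma d^i$. As $\Gamma$ is anti-symmetric,
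$$
e_i=(1-\beta)e_{i-1}-\langle d^i-d^{i-1},d^i\rangle_M.
$$
This is (3.2).

By (3.6) and convexity, $\sum_j\|d^j\|_M^2\le\sum_j\|z^j-z^{j-1}\|_M^2\le2$. By (3.2), $V_{m+1}\le(1-\beta)e_m=\beta C_1$, and then $\sum_{j=m+1}^{i-1}e_j\le V_{m+1}/\beta\le C_1$. Since $V_j$ is non-increasing,
$$
(i-m-1)V_i\le\sum_{j=m+1}^{i-1}V_j\le C_1+1.\qquad\square
$$

### 3.2 Testing parameters

We now combine (3.2) and (3.3) with time-dependent weights. The resulting bound is expressed through
$$
\Phi_N(w):=\max_{\omega>0}\frac{2\omega e^{-N\omega^2}}{1+w^2\omega^2}\ \le\ \min\Bigl\{\frac1w,\sqrt{\frac2{eN}}\Bigr\}.
$$

**Theorem 3.2.** *As $N\to\infty$, uniformly over admissible rules, $\mathcal R_N\le(1+o(1))\Phi_N(w_N)$.*

*Proof.* Fix $\kappa>0$. If $w_N>\kappa\sqrt N$, the choice $\omega=1/w_N$ and (1.5) give
$$
\mathcal R_N\le\frac N{(N-1)w_N}\le\frac N{N-1}e^{1/\kappa^2}\Phi_N(w_N).
$$
Since $\kappa$ can be arbitrarily large, it suffices to treat $w_N\le\kappa\sqrt N$. Implied constants may depend on $\kappa$ and $\theta$.

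Let $C_0=1$. For large $N$, take
$$
m:=\lceil N^{3/4}\rceil,\qquad W:=\frac{w_N+1/N}{1-w_N/m},\qquad k:=2m,\qquad n:=N-k.
$$
By (1.4), $w_j-w_{j-1}\le w_N/m$ for $m<j\le N$. Hence (3.1) holds. Moreover, $W=O(\sqrt N)$ and $\beta(1+w_{N-1})=1-O(N^{-1/4})$. Lemma 3.1 gives
$$
E_k\le1+O(N^{-1/4}),\qquad\max_{k\le i\le N}\|d^i\|_M^2=O(N^{-3/4}),\qquad\sum_{i=k}^{N-1}e_i\le\frac{V_k}\beta=O(N^{-1/4}).\tag{3.10}
$$

Let $\omega>0$ be the unique solution of
$$
1-2n\omega^2=W^2\omega^2(1+2n\omega^2).\tag{3.11}
$$
Then $2n\omega^2<1$, $W\omega<1$, and $\omega^2\ge1/(2n+2W^2)$. Thus $\omega$ has the order $N^{-1/2}$. For $t\in[k,N]$, write $s:=\omega^2(N-t)$ and define
$$
A_t:=\omega e^{-s}(1+2s),\qquad D_t:=\omega^{-1}e^{-s}(1-2s),\qquad B_t:=D_t-W^2A_t.
$$
By (3.11), $B_t\ge0$ and $B_k=0$. Differentiation in $t$ gives
$$
A'=-\omega^4D,\qquad D'=A+2\omega^2D.\tag{3.12}
$$
In particular, $A$ and $\omega^2D$ are positive, monotone, and $O(\omega)$.

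Consider
$$
L_i:=A_iE_i+B_iV_i=\tfrac12A_i\|v^i\|_M^2+D_iV_i.
$$
Write $\Delta$ for backward differences. By (3.2) and (3.3),
$$
\Delta L_i\le-\tfrac12A_i\|\Delta z^i\|_M^2-\tfrac12B_i\|\Delta d^i\|_M^2+\tfrac12(\Delta A_i)\|v^{i-1}\|_M^2+(\Delta D_i)V_{i-1}.
$$
Since $\Delta z^i=d^i+W\Delta d^i$,
$$
\|\Delta z^i\|_M^2\ge\|d^{i-1}\|_M^2+W^2\|\Delta d^i\|_M^2+(1+W)\Delta\bigl(\|d^i\|_M^2\bigr).
$$
Set $J_i:=\langle d^i,v^{i-1}\rangle_M$, so that $\Delta J_i=\langle\Delta d^i,v^{i-1}\rangle_M+\|d^{i-1}\|_M^2$. Expanding $\|\Delta d^i+\omega^2v^{i-1}\|_M^2\ge0$ gives
$$
\|\Delta d^i\|_M^2\ge2\omega^2\|d^{i-1}\|_M^2-\omega^4\|v^{i-1}\|_M^2-2\omega^2\Delta J_i.
$$
Together, these three inequalities yield
$$
\begin{aligned}
\Delta L_i\le{}&\tfrac12(\Delta A_i+\omega^4D_i)\|v^{i-1}\|_M^2+\tfrac12(\Delta D_i-A_i-2\omega^2D_i)\|d^{i-1}\|_M^2+(\Delta D_i)e_{i-1}\\
&-\tfrac12(1+W)A_i\,\Delta\bigl(\|d^i\|_M^2\bigr)+\omega^2D_i\,\Delta J_i.
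\end{aligned}
$$

We sum over $k<i\le N$. By (3.12), the three coefficients on the first line are $O(\omega^5)$, $O(\omega^3)$, and $O(\omega)$. In view of $\|v^i\|_M^2\le2$, (3.5), and (3.10), that line sums to $O(\omega N^{-1/4})$. Summation by parts bounds the sum of the second line by
$$
O(\omega)\Bigl((1+W)\max_{k\le i\le N}\|d^i\|_M^2+\max_{k\le i\le N}|J_i|\Bigr)=O(\omega N^{-1/4}).
$$
As $A_k\ge A_N=\omega$, we conclude that
$$
L_N\le A_kE_k+O(\omega N^{-1/4})\le\bigl(1+O(N^{-1/4})\bigr)A_k.
$$

By (3.4), Young's inequality, and $W<1/\omega$,
$$
\beta(1+w_{N-1})\mathcal G(u^N)\le\omega^{-1}V_N+\tfrac\omega2\|v^N\|_M^2=L_N.
$$
Finally, (3.11), $W\ge w_N$, and $k\omega^2=O(N^{-1/4})$ give
$$
A_k=\frac{2\omega e^{-n\omega^2}}{1+W^2\omega^2}\le\bigl(1+O(N^{-1/4})\bigr)\Phi_N(w_N).\qquad\square
$$

## 4 Slow problems

Our examples are in normal form. In each, the auxiliary sequence first rotates slowly while the iterates stay in the zero sets of $G$ and $F^*$. The energy retained during this phase then produces a gap at iteration $N$.

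### 4.1 Free waves

We call a solution of the linear equation in (2.1) with $g^i=0$ a *free wave*. Start (1.2) at its initial point. As long as the averages (2.2) of the wave satisfy $G(x^i)=F^*(y^i)=0$, zero is a subgradient at those points. Since the proximal steps are uniquely determined, the method then follows the wave. If $F^*(y^0)=0$, we take $p^0=0$, so that $C_0=\frac12\|z^0\|_M^2$.

We will use the inequality $\cos\nu\ge e^{-\nu^2}$ for $|\nu|\le1$.

**Lemma 4.1.** *Let $\mu$ be a probability measure on $[-\bar h,\bar h]$, where $\bar h\le\theta$, and let $1\le T\le N$. On $X=Y=L^2(\mu)$, let $K$ be multiplication by $\sin\nu$. Then*
$$
\zeta^i(\nu):=(\cos\nu)^{i-T}\cos((i-T)\nu),\qquad\eta^i(\nu):=(\cos\nu)^{i-T}\sin((i-T+1)\nu)
$$
*is a free wave. It satisfies $\zeta^T=\mathbf 1$, $\|z^0\|_M^2\le e^{2N\bar h^2}$, and*
$$
\Bigl|\langle\mathbf 1,\zeta^i\rangle-\int\cos((T-i)\nu)\,d\mu(\nu)\Bigr|\le e^{N\bar h^2}-1\qquad(0\le i\le T).
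$$

*Proof.* The addition formulas verify $\zeta^{i+1}=\zeta^i-K^*\eta^i$ and $\eta^{i+1}=\eta^i+K(2\zeta^{i+1}-\zeta^i)$. They also give $\|z^i\|_M^2=\int(\cos\nu)^{2(i-T+1)}d\mu$. Both estimates follow from $1\le(\cos\nu)^{-r}\le e^{N\bar h^2}$ for $0\le r\le N$. $\square$

### 4.2 A gentle hinge

A function with a small slope hardly disturbs the wave. This already gives the correct order.

**Lemma 4.2.** *For every admissible rule and every $N\ge1$,*
$$
\mathcal R_N\ge\frac{\theta(1-\theta)}{1152}\min\{\lambda_N,N^{-1/2}\}.
$$

*Proof.* Let $h:=\frac\theta8\min\{\lambda_N,N^{-1/2}\}$ and $J:=\lceil8/h\rceil\le9/h$. Use Lemma 4.1 with $T=N$ and $\mu$ uniform on $[-h,h]$. Take
$$
F^*:=0,\qquad G(x):=c\bigl(\langle\mathbf 1,x\rangle-\tfrac14\bigr)_+,\qquad c:=\frac{1-\theta}{4J}.
$$
Then $C_0\le1$.

Along the free wave, $\langle\mathbf 1,\zeta^{N-r}\rangle$ differs from $\sin(rh)/(rh)$ by at most $1/32$. It is thus below $1/4$ for $r\ge J$. Hence the method can leave the wave only during its last $J$ steps. Since $\sin t/t\ge1-t/2$ for $t\ge0$, Lemma 2.1 shows that the free wave has
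$$
\langle\mathbf 1,x^N\rangle\ge1-\tfrac12hw_N-\tfrac1{32}\ge\tfrac34.
$$

Let $\delta^i$ be the difference between the actual auxiliary sequence and the free wave. It solves the linear equation in (2.1) with $\|g^i\|\le c$. Testing by $\delta^i$ gives
$$
\|\delta^i\|_M\le\|\delta^{i-1}\|_M+c/\sqrt{1-\theta}.
$$
Therefore $\|\delta^i\|\le cJ/(1-\theta)=1/4$ for all $i\le N$. By Lemma 2.1, the actual iterate satisfies $\langle\mathbf 1,x^N\rangle\ge1/2$. Thus $\mathcal G(u^N)\ge c/4\ge(1-\theta)h/144$. $\square$

### 4.3 A steep hinge

With strong inertia, a short collision can convert almost all of the energy into a gap. The intermediate gaps discarded in Lemma 2.2 then have too little time to accumulate.

**Lemma 4.3.** *For each $N$, let an admissible rule be given. If $\lambda_N\sqrt N\to0$, then $\liminf_N\mathcal R_N/\lambda_N\ge1$.*

*Proof.* Write $w:=w_N$, so that $w/\sqrt N\to\infty$ and $w\le N$. Fix a large $\Lambda$, and set
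$$
h:=\Lambda/w,\qquad m:=\lfloor w/\Lambda^2\rfloor,\qquad T:=N-m,\qquad\bar h:=(h/\sqrt N)^{1/2}.
$$
Below, implied constants depend only on $\theta$, and $N$ is large in terms of $\Lambda$. Since the increments of $w_i$ are at most one,
$$
w\lambda_{i-1}=1+O(\Lambda^{-2})\qquad(T-m\le i\le N).\tag{4.1}
$$

Let $\mu$ be the centred Gaussian measure of variance $h^2$, conditioned on $[-\bar h,\bar h]$. We have $\bar h/h\to\infty$ and $N\bar h^2\to0$. The wave of Lemma 4.1 therefore satisfies $\|z^0\|_M^2\le1+o(1)$ and
$$
a_i:=\langle\mathbf 1,\zeta^i\rangle=e^{-h^2(T-i)^2/2}+o(1),
$$
uniformly for $i\le T$. The numbers $\xi_i:=\langle\mathbf 1,x^i\rangle$ obey
$$
\xi_i-\xi_{i-1}=\lambda_{i-1}(a_i-\xi_{i-1}).\tag{4.2}
$$

We first show that $\xi_i$ reaches a record value at $T$. Averaging a positive increasing sequence by (4.2), with $\lambda_0=1$, gives a positive non-decreasing sequence. Thus $\xi_1,\dots,\xi_T$ is uniformly within $o(1)$ of such a sequence. By Lemma 2.1, the last term of that sequence is at most $\lambda_{T-1}(1+2/h)=O(1/\Lambda)$.

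For $T-m<i\le T$, we have $a_i=1-O(\Lambda^{-2})$. Hence (4.1) and (4.2) give $\xi_i-\xi_{i-1}\ge1/(2w)$ in this range. The total increase is at least $m/(2w)\to1/(2\Lambda^2)$, which exceeds the $o(1)$ errors. Consequently,
$$
0<\xi_T=\max_{1\le i\le T}\xi_i=O(1/\Lambda).
$$

Now take
$$
F^*:=0,\qquad G(x):=m^{-1}\bigl(\langle\mathbf 1,x\rangle-\xi_T\bigr)_+.
$$
The method follows the wave up to iteration $T$, and $C_0\le\frac12+o(1)$. For $i>T$, let $a_i$ and $\xi_i$ refer to the actual iterates, which are $O(1)$ by Lemma 2.2. We have $a_T=1$, $\|q^i\|\le1/m$, and $\|K\mathbf 1\|\le h$. Hence
$$
a_i-a_{i-1}=-\langle q^i,\mathbf 1\rangle-\langle K\mathbf 1,\eta^{i-1}\rangle\ge-1/m-O(h).
$$
As $hm\le1/\Lambda$, this gives $a_{T+j}\ge1-j/m-O(1/\Lambda)$ for $0\le j\le m$. By (4.2), also $\xi_{T+j}=\xi_T+O(m/w)=O(1/\Lambda)$. Summing (4.2) and using (4.1),
$$
\mathcal G(u^N)\ge\frac{\xi_N-\xi_T}m\ge\frac1{mw}\sum_{j=1}^m\Bigl(1-\frac jm-O(1/\Lambda)\Bigr)=\frac1w\Bigl(\frac12-O(1/\Lambda)\Bigr).
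$$
Divide by $C_0$, let $N\to\infty$, and then let $\Lambda\to\infty$. $\square$

### 4.4 Turning a wave towards the solution

With weak inertia, equality in (3.4) and in the subsequent use of Young's inequality requires the velocity to point at the solution. The velocity of a rotation is orthogonal to that direction. We must turn it with almost no loss of speed or distance.

We do this first in continuous time. The energy of the rotation is gradually transferred to a stationary unit vector and a small travelling pulse that carries the speed. When the pulse meets the stationary vector, the velocity points at the origin. As in convex interpolation [15], we prescribe the trajectory and build the function from affine minorants.

Let $\omega:=1/\sqrt2$ and $\delta\in(0,1/3)$. Let $H_0:=L^2([\omega,\omega+\delta];\mathbb C)$, with normalised Lebesgue measure, regarded as a real Hilbert space. Let $\Xi_0$ be multiplication by $-\mathrm i\nu$. Then $\phi_t(\nu):=e^{\mathrm i\nu t}$ solves $\dot\phi_t+\Xi_0\phi_t=0$. Set $H:=H_0\times L^2(\mathbb R)$.

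**Lemma 4.4.** *There exist $R\in[1,1+\delta]$, $T>0$, a bounded anti-symmetric operator $\Xi_1$ on $L^2(\mathbb R)$, and a convex $f:H\to[0,\infty)$ with bounded Lipschitz gradient, such that:*

1. *$f(v,0)=0$ whenever $\sup_{t\ge0}t|\langle\phi_t,v\rangle|\le8/\delta$.*
2. *With $\Xi:=\Xi_0\oplus\Xi_1$, the solution of*
$$
\dot U+\Xi U+\nabla f(U)=0,\qquad U(0)=(R\phi_0,0),\tag{4.3}
$$
*satisfies $f(U(T))\ge\omega-2\delta$.*

*Proof.* Let $\rho(r):=\langle\phi_r,\phi_0\rangle=\delta^{-1}\int_\omega^{\omega+\delta}\cos(\nu r)\,d\nu$. Then $|r\rho(r)|\le2/\delta$, $-\rho''(0)>\omega^2$, and $\rho(r)<1$ for $r\ne0$. Thus, for some $c_\delta>0$,
$$
\|\phi_t-\phi_s\|\ge\min\{\omega|t-s|,c_\delta\}\qquad(s,t\in\mathbb R).\tag{4.4}
$$

*Step 1: the pulse.* Choose non-negative $k,\tilde k\in C_c^\infty(\mathbb R)$ with
$$
\|k\|=1,\qquad\|\tilde k\|\le\delta,\qquad\int\tilde k=\int k,
$$
and with the support of $\tilde k$ to the left of that of $k$. This is achieved by spreading $\tilde k$ over a long interval. Define $\psi\in C_c^\infty(\mathbb R)$ by
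$$
\psi'=\tilde\omega(k-\tilde k),\qquad\tilde\omega:=\omega(1+\|\tilde k\|^2)^{-1/2}\ge\omega-\delta.
$$
Then $\|\psi'\|=\omega$. Applying the dilation $v\mapsto\Omega^{1/2}v(\Omega\,\cdot)$ to $k$ and $\tilde k$ preserves these properties and divides $\|\psi\|$ by $\Omega$. We may therefore assume that all three functions are supported in $(-\frac12,\frac12)$, and that $\|\psi\|\le\min\{\delta,c_\delta/2\}$. Set $R:=(1+\|\psi\|^2)^{1/2}$.

For a large $S$ to be chosen, let $T:=S+1$ and $\chi_t:=k+\psi(\cdot+T-t)$. Then $\dot\chi_t+\chi_t'=k'$, and
$$
\langle-k',\chi_t\rangle=\tilde\omega\langle k,k(\cdot+T-t)\rangle\ge0\qquad(t\le T).\tag{4.5}
$$
This quantity vanishes for $t\le S$ and equals $\tilde\omega$ at $t=T$.

For $t\le S$, the two summands of $\chi_t$ have disjoint supports, so $\|\chi_t\|=R$. By (4.4),
$$
\|\chi_t-\chi_s\|\le\min\{\omega|t-s|,2\|\psi\|\}\le R\|\phi_t-\phi_s\|.
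$$
It follows that
$$
\langle\chi_t,\chi_s\rangle\ge R^2\rho(t-s)\qquad(s,t\le S).\tag{4.6}
$$
Since $\|\psi\|\le1/3$, we also have $\langle\chi_t,\chi_s\rangle\ge0$ for all $s$ and $t$.

*Step 2: the trajectory.* Let $a:=\pi/(2S)$ and $\alpha_t:=\min\{at,\pi/2\}$. For $0\le t\le T$, prescribe
$$
u_t:=(R\cos\alpha_t\,\phi_t,\ \sin\alpha_t\,\chi_t).
$$
For $t\ne S$, it satisfies
$$
\dot u_t+(\Xi_0\oplus\partial_x)u_t+g_t+\sin\alpha_t\,n=0,\tag{4.7}
$$
where $n:=(0,-k')$ and
$$
g_t:=a(R\sin\alpha_t\,\phi_t,\ -\cos\alpha_t\,\chi_t)\quad(t\le S),\qquad g_t:=0\quad(t>S).
$$
We have $\langle g_t,u_t\rangle=0$. For $s,t\in[0,S]$, (4.6) gives
$$
\langle g_t,u_s\rangle\le aR^2\sin(\alpha_t-\alpha_s)\rho(t-s)\le2R^2a^2/\delta.
$$
For $t\le S\le s$, we have $\langle g_t,u_s\rangle=-a\cos\alpha_t\langle\chi_t,\chi_s\rangle\le0$.

*Step 3: the function.* Set $b:=8Ra^2/\delta$, and define the convex Lipschitz functions
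$$
f_1(u):=\Bigl(\sup_{0\le t\le S}\langle g_t,u\rangle-b\Bigr)_+,\qquad f_2(u):=\langle n,u\rangle_+.
$$
By Step 2, $f_1(u_t)=0$ for all $t\in[0,T]$. Hence
$$
f_1(u)\ge f_1(u_t)+\langle g_t,u-u_t\rangle-b\qquad(u\in H).
$$
Moreover, $\sin\alpha_t\,n\in\partial f_2(u_t)$. Indeed, by (4.5), $\langle n,u_t\rangle=0$ for $t\le S$, while $\langle n,u_t\rangle\ge0$ and $\sin\alpha_t=1$ for $t\ge S$.

Let $f$ be a Moreau envelope of $f_1+f_2$, with parameter so small that $f_1+f_2-b\le f\le f_1+f_2$. It is convex and non-negative, and has a bounded Lipschitz gradient. For $v$ as in claim 1,
$$
\langle g_t,(v,0)\rangle\le Ra^2t|\langle\phi_t,v\rangle|\le b.
$$
Thus $f_1$, $f_2$, and $f$ vanish at $(v,0)$. This proves claim 1.

*Step 4: comparison.* By Step 3, $g_t+\sin\alpha_t\,n$ is a $2b$-subgradient of $f$ at $u_t$. Therefore,
$$
\langle g_t+\sin\alpha_t\,n-\nabla f(u),\ u_t-u\rangle\ge-2b\qquad(u\in H).\tag{4.8}
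$$
Let $\Xi_1$ be a central difference quotient, which is bounded and anti-symmetric. As $k$ and $\psi$ are smooth, we can choose its increment so that $\|\Xi_1\chi_t-\chi_t'\|\le b$ for all $t$.

Since $0$ minimises $f$, the solution of (4.3) satisfies $\|U(t)\|\le R\le2$. Also $\|u_t\|\le2$. By (4.7) and (4.8),
$$
\frac12\frac d{dt}\|u_t-U(t)\|^2\le2b+b\|u_t-U(t)\|\le6b.
$$
Hence $\|u_T-U(T)\|^2\le12bT$, and
$$
f(U(T))\ge f_2(U(T))-b\ge\tilde\omega-\|k'\|\sqrt{12bT}-b.
$$
The function $k$ was fixed before $S$, and $bT=O(1/S)$. Claim 2 follows for large $S$. $\square$

We now embed this flow in the IC-PDPS.

**Lemma 4.5.** *For each $N$, let an admissible rule be given. If $\lambda_N\sqrt N\to\infty$, then $\liminf_N\sqrt N\,\mathcal R_N\ge\sqrt{2/e}$.*

*Proof.* Fix $\delta$ and the objects of Lemma 4.4. Implied constants may depend on them. Let $h:=N^{-1/2}$, so that $hw_N\to0$. Take
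$$
X=Y:=H,\qquad G=F^*:=hf,\qquad K:=(\mathrm i\sin(h\nu))\oplus(-h\Xi_1).
$$
Then $K^*=-K=h\Xi+O(h^3)$, and $\|K\|\le\theta$ for large $N$.

Let $\ell:=N-\lfloor T/h\rfloor$. Consider the sequence with zero components in $L^2(\mathbb R)$, and with components
$$
\zeta^j(\nu)=R\cos(h\nu)^{j-\ell}e^{\mathrm i(j-\ell-1)h\nu},\qquad\eta^j(\nu)=e^{\mathrm ih\nu}\zeta^j(\nu)
$$
in $H_0$. It is a free wave, by the identities $e^{\mathrm is}\cos s-1=\mathrm ie^{\mathrm is}\sin s$ and $2e^{\mathrm is}\cos s-1=e^{2\mathrm is}$.

For $0\le j\le\ell$, the amplitude $R\cos(h\nu)^{j-\ell}$ is non-decreasing in $\nu$ and at most $Re^{(\omega+\delta)^2}\le4$. Both $\langle\phi_t,\zeta^j\rangle$ and $\langle\phi_t,\eta^j\rangle$ are averages of this amplitude times $\cos(\nu t')$, for some $t'\ge t$. The second mean value theorem bounds their absolute values by $8/(\delta t)$. This bound passes to convex combinations. By Lemma 2.1 and claim 1 of Lemma 4.4, the method follows the wave up to iteration $\ell$. Moreover,
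$$
C_0=\tfrac12\|z^0\|_M^2\ \longrightarrow\ \frac{R^2}\delta\int_\omega^{\omega+\delta}e^{\nu^2}d\nu\le(1+\delta)^2e^{(\omega+\delta)^2}.
$$

The actual iterates satisfy
$$
\zeta^{j+1}=\zeta^j-h\nabla f(x^{j+1})-K^*\eta^j,\qquad\eta^{j+1}=\eta^j-h\nabla f(y^{j+1})-K^*(2\zeta^{j+1}-\zeta^j).
$$
They are bounded by Lemma 2.2, so $\|z^{j+1}-z^j\|=O(h)$. Lemma 2.1 then gives $\|u^j-z^j\|=O(hw_N)=o(1)$, uniformly for $j\le N$. Thus $z^\ell,\dots,z^N$ follows, with error $o(h)$ per step, the Euler scheme with step $h$ for the Lipschitz system
$$
\dot\zeta=-\nabla f(\zeta)-\Xi\eta,\qquad\dot\eta=-\nabla f(\eta)-\Xi\zeta.
$$
This system has the solution $(U,U)$, and $z^\ell=(U(0),U(0))+O(h)$. By the discrete Gronwall inequality, $x^N$ and $y^N$ converge to $U(T)$. Hence $\mathcal G(u^N)=2h(f(U(T))+o(1))$, and
$$
\liminf_N\sqrt N\,\mathcal R_N\ge\frac{2(\omega-2\delta)}{(1+\delta)^2e^{(\omega+\delta)^2}}.
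$$
As $\delta\to0$, the right-hand side tends to $2\omega e^{-\omega^2}=\sqrt{2/e}$. $\square$

## 5 Worst-case rates

### 5.1 Admissible rules

We now combine the upper estimates with the examples. Recall that $\theta\in(0,1)$ is fixed, and that the dimension is unrestricted.

**Theorem 5.1.** *There are $c,C>0$, depending only on $\theta$, such that for every admissible rule and every $N\ge1$,*
$$
c\min\{\lambda_N,N^{-1/2}\}\le\mathcal R_N\le C\min\{\lambda_N,N^{-1/2}\}.
$$

*Proof.* The lower estimate is Lemma 4.2. By (1.5), $\mathcal R_N\le\lambda_{N-1}\le\min\{1,2\lambda_N\}$. By Theorem 3.2, $\mathcal R_N\le N^{-1/2}$ for all $N\ge N_0(\theta)$. For $N<N_0$, use $1\le\sqrt{N_0/N}$. $\square$

For the next two results, observe that
$$
\sqrt N\,\Phi_N(w)=\varphi(w/\sqrt N),\qquad\text{where}\quad\varphi(\kappa):=\max_{s>0}\frac{2se^{-s^2}}{1+\kappa^2s^2}.
$$
The function $\varphi$ is continuous, with $\varphi(0)=\sqrt{2/e}$, and
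$$
\varphi(\kappa)<\min\{1/\kappa,\sqrt{2/e}\}\qquad(0<\kappa<\infty).\tag{5.1}
$$

**Theorem 5.2.** *For each $N$, let an admissible rule be given. Then $\mathcal R_N\sim\lambda_N$ if and only if $\lambda_N\sqrt N\to0$.*

*Proof.* Sufficiency follows from Lemma 4.3, (1.5), and $\lambda_{N-1}\sim\lambda_N$. If the condition fails, then $w_N/\sqrt N\to\kappa<\infty$ along a subsequence. Along it, Theorem 3.2 and (5.1) give $\limsup\mathcal R_N/\lambda_N\le\kappa\varphi(\kappa)<1$. $\square$

**Theorem 5.3.** *For each $N$, let an admissible rule be given. Then $\limsup_N\sqrt N\,\mathcal R_N\le\sqrt{2/e}$. Moreover, $\mathcal R_N\sim\sqrt{2/(eN)}$ if and only if $\lambda_N\sqrt N\to\infty$.*

*Proof.* The upper estimate follows from Theorem 3.2, and sufficiency then follows from Lemma 4.5. If the condition fails, then $w_N/\sqrt N\to\kappa\in(0,\infty]$ along a subsequence. Along it, Theorem 3.2 and (5.1) give $\limsup\sqrt N\,\mathcal R_N<\sqrt{2/e}$. $\square$

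Since $w_i\equiv0$ is admissible, $\sqrt{2/(eN)}$ is the exact asymptotic worst case of the last iterate of the PDPS. No admissible corrected inertia has an asymptotically larger worst case.

### 5.2 The role of the damping parameter

Inserting $\lambda_N=1/(1+(1-\epsilon)N)$ in the preceding theorems gives the following.

**Corollary 5.4.** *For the rule (1.3), $\mathcal R_N$ lies between two positive multiples of*
$$
\frac1{\sqrt N+(1-\epsilon)N}.
$$
*The multiples depend only on $\theta$, and not on $N\ge1$ or $\epsilon\in[0,1]$. If $\epsilon$ may depend on $N$, then*
$$
\mathcal R_N\sim\begin{cases}\dfrac1{(1-\epsilon)N},&(1-\epsilon)\sqrt N\to\infty,\\[2ex]\sqrt{\dfrac2{eN}},&(1-\epsilon)\sqrt N\to0.\end{cases}
$$
*The estimate (1.5) is asymptotically exact in the first case only.*

The loss of the factor $1/(1-\epsilon)$ is caused by the coupling. This follows from the usual energy argument for inertial minimisation, as in [1, 4].

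**Proposition 5.5.** *If $K=0$, then the rule (1.3) gives $\mathcal G(u^N;\hat u)\le C_0/N$ for every $\epsilon\in[0,1]$ and $N\ge1$.*

*Proof.* We work in normal form. Set $\delta^i:=x^i-x^{i-1}$ and $\Psi_i:=G(x^i)+\frac12w_{i-1}\|\delta^i\|^2$. For $i\ge1$,
$$
q^{i+1}=w_{i-1}\delta^i-(1+w_i)\delta^{i+1}.
$$
Convexity and Young's inequality give $\Psi_{i+1}+\|\delta^{i+1}\|^2\le\Psi_i$. Since $w_i\le i$, it follows that $(i+1)\Psi_{i+1}\le i\Psi_i+G(x^{i+1})$. As $\Psi_1=G(x^1)$, we obtain $\sum_{i=1}^{N-1}G(x^i)\ge(N-1)G(x^N)$. By (2.4),
$$
\sum_{i=1}^N\langle q^i,\zeta^i\rangle\ge(1+w_{N-1})G(x^N)+\epsilon\sum_{i=1}^{N-1}G(x^i)\ge NG(x^N).
$$
The same argument with $y^{i-1}$ in place of $x^i$ gives $\sum_{i=0}^{N-1}F^*(y^i)\ge NF^*(y^N)$. Hence
$$
\sum_{i=1}^N\langle p^i,\eta^i\rangle\ge(1+w_N)F^*(y^N)+\epsilon\sum_{i=0}^{N-1}F^*(y^i)-F^*(y^0)\ge(N+1)F^*(y^N)-F^*(y^0).
$$
Add the two estimates, and use (2.3) and $F^*(y^0)\le\langle p^0,y^0\rangle$. $\square$

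**Remark 5.6 (Dimension and operator norm).** Each example can be realised with $\dim X,\dim Y\le N+1$. Restrict $G$ and $F^*$ to the spans of $\zeta^0,\dots,\zeta^N$ and $\eta^0,\dots,\eta^N$, and compress $K$ to these spaces. Projecting (2.1) shows that the iterates, the gap, and $C_0$ do not change. To have $\|K\|=\theta$ exactly, append an independent bilinear pair of coordinates that starts at its solution.

### 5.3 Conclusion

For every fixed $\epsilon<1$, the gap estimate behind [16, Theorem 4.5] cannot be improved even by a constant factor. In the worst case, the choices $\epsilon=0.7$ and $\epsilon=0.9$ are asymptotically $10/3$ and $10$ times slower than $\epsilon=0$. Our examples depend on $N$, so this is compatible with better behaviour on a fixed problem.

The estimate can be improved once $1-\epsilon$ is of order $N^{-1/2}$ or smaller. Well below this threshold, the method has the same asymptotic worst case as the PDPS. When $(1-\epsilon)\sqrt N\to\kappa\in(0,\infty)$, we have proved that $\mathcal R_N$ has the order $N^{-1/2}$, with asymptotic constant at most $\varphi(\kappa)$. The exact constant in this window remains open, and we have not treated the rules that exploit strong convexity.
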